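\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\DeclareMathOperator{\slp}{sl}
\DeclareMathOperator{\Viol}{Viol}

\title{The 3/2 Law for Adaptive Primal-Dual\\ Safe Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal-dual methods for safe reinforcement learning are hard to tune. Chen et al.\ proposed to shrink the learning rate (LR) of the policy as the Lagrange multiplier (LM) grows, either inverse-linearly or inverse-quadratically. We determine which laws $\eta\propto\|\lambda\|^{-p}$ make safety independent of tuning. The setting is single-loop stochastic policy gradient with a PID-controlled, unclipped LM, and a non-convex policy class that satisfies a constraint qualification with modulus $\nu$. For $1<p<2$ and every choice of hyper-parameters, the expected total constraint violation is bounded uniformly over all time windows, and its worst case has exact order $\nu^{-2/\min\{p-1,2-p\}}$. Every algorithm suffers violation of order $\nu^{-4}$ on some problem, so $p=3/2$ is the unique minimax-optimal exponent. Each $p$ outside $(1,2)$ can produce linearly growing violation, whatever the hyper-parameters, except for $p=2$ with one constraint. The two laws proposed so far are therefore the endpoints of the safe range, and both can fail. The inverse-quadratic law fails even on a strongly convex problem with exact gradients, which refutes its published feasibility guarantee.
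\end{abstract}

\section{Introduction}
Safe reinforcement learning (SRL) is usually posed as a constrained Markov decision process (CMDP) \cite{altman}. A standard solver alternates a policy gradient step on the Lagrangian with an update of the Lagrange multiplier (LM). The LM accumulates the constraint violation, so the constraints are met on average if it stays bounded. Whether it does depends on step sizes whose admissible values the user seldom knows.

Chen et al.\ \cite{chen} let the primal learning rate (LR) respond to the LM. Their adaptive primal-dual (APD) algorithm and its practical version (PAPD) use two members of the family
\begin{equation}\label{eq:law}
\eta(\lambda)=\frac{H_1}{(H_2+\|\lambda\|_1)^{p}},\qquad H_1,H_2>0,\quad p\ge0,
\end{equation}
called \emph{InvLin} ($p=1$) and \emph{InvQua} ($p=2$). In their experiments both were robust to $H_1$ and $H_2$. This raises two questions. Can such a law provably make safety independent of tuning? If so, which exponent is best?

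\subsection{Related Work}
\subsubsection{Primal-Dual Methods.}
Global guarantees are known for averaged policies \cite{ding20} and for the last policy \cite{ding23,lu}. They use devices such as a clipped LM, regularization or inner loops, with parameters set from the problem or the target accuracy. Drift arguments show that an LM can bound itself in convex problems \cite{yu} and in the occupancy formulation of a CMDP \cite{germano}. These are the closest results to ours, and \cite{germano} also scales the primal LR by the size of the Lagrangian loss. Both rely on convexity and on step sizes tuned to the horizon. With non-convex constraints, boundedness is commonly enforced by decaying dual steps \cite{alacaoglu}. The PID update of the LM is due to \cite{stooke}, and local convergence of PI updates is studied in \cite{ramirez}.

\subsubsection{Adaptive Learning Rates.}
Dividing the Lagrangian by $1+\lambda$, as in \cite{stooke}, is the case $p=1$ of \eqref{eq:law}. The laws of \cite{chen} minimize one-step error bounds under strong convexity. For unconstrained problems, untuned steps of order $k^{-1/2}$ have the optimal rate up to a logarithm \cite{yang}. The law $p=3/2$ is an analogue in which the LM replaces the clock. The idea that a long queue creates a separation of time scales appears in network scheduling \cite{rajagopalan}. Parametric resonance of primal-dual learning under external modulation is analyzed in \cite{baelde}. In our counterexamples for InvQua, the LR law produces the modulation itself.

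Our proofs borrow the Moreau envelope analysis of \cite{davis}, the exponential drift method of \cite{hajek}, and the use of fluid limits to prove instability \cite{rybko}. The lower bounds adapt the probabilistic chain of \cite{arjevani} and the adversarial noise of \cite{drori}.

\subsection{Main Contribution}
We answer both questions for all $p\ge0$ and any number $m$ of constraints. Table~\ref{tab:main} summarizes the answer. To our knowledge, it contains the first horizon-independent violation bound for a single-loop stochastic primal-dual method that holds for non-convex constraints and for all values of the hyper-parameters. At $p=3/2$ the bound is optimal among all algorithms, including those that know the problem constants. We also bound the return, and we show that Theorem~4 of \cite{chen} is false for InvQua.

\begin{table}[h]
\centering
\caption{Worst-case total violation with fixed hyper-parameters. The modulus $\nu$ is defined in Assumption~\ref{as:cq}.}\label{tab:main}
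\begin{tabular}{lcc}
\hline
LR law & $m=1$ & $m\ge2$\\ \hline
$p\le1$ (constant LR, InvLin) & $\infty$ & $\infty$\\
$1<p<3/2$ & $\nu^{-2/(p-1)}$ & $\nu^{-2/(p-1)}$\\
$p=3/2$ & $\nu^{-4}$ & $\nu^{-4}$\\
$3/2<p<2$ & $\nu^{-2/(2-p)}$ & $\nu^{-2/(2-p)}$\\
$p=2$ (InvQua) & exponential in $\nu^{-2}$ & $\infty$\\
$p>2$ & $\infty$ & $\infty$\\ \hline
best possible algorithm & $\nu^{-4}$ & $\nu^{-4}$\\ \hline
\end{tabular}
\end{table}

\section{Safe Reinforcement Learning}
Consider a CMDP with state space $S$, initial distribution $\mathcal U$ and discount factor $\gamma$. Policies $\pi_\theta$ are indexed by a closed convex set $\Theta\subseteq\Real^n$, which may be all of $\Real^n$. Let $J_R(\pi_\theta)$ be the expected discounted return, $J_C(\pi_\theta)\in\Real^m$ the expected discounted costs, and $\mathbf d$ the cost limits. Put
\[
f(\theta)=-J_R(\pi_\theta),\qquad g(\theta)=J_C(\pi_\theta)-\mathbf d,\qquad \Lag(\theta,\lambda)=f(\theta)+\lambda^Tg(\theta).
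\]
The SRL problem is to minimize $f$ over $\Theta$ subject to $g\le0$.

At iteration $k$ the learner runs $\pi_{\theta_k}$. It obtains estimates $\hat g_k,\hat\nabla f_k,\hat\nabla g_k$ of $g(\theta_k)$, $\nabla f(\theta_k)$ and the $n\times m$ matrix $\nabla g(\theta_k)$. We write $\E_k$ for expectation given everything that precedes these estimates. Unmarked norms are Euclidean or operator norms.

\begin{assumption}\label{as:smooth}
On $\Theta$, we have $|f|,\|g\|\le B$ and $\|\nabla f\|,\|\nabla g\|\le G$, and $\nabla f,\nabla g$ are $L$-Lipschitz. The estimates are unbiased under $\E_k$, with $\|\hat g_k\|\le B$ and $\E_k\|\hat\nabla f_k\|^2,\ \E_k\|\hat\nabla g_k\|^2\le G^2$.
\end{assumption}

The estimates may be correlated, so they can all come from one rollout.

A gradient method also needs unsafe policies to be locally improvable. Define the slope of a function $F$ on $\Theta$ by
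\[
\slp(F,\theta)=\sup_{x\in\Theta\setminus\{\theta\}}\frac{[\langle\nabla F(\theta),\theta-x\rangle]_+}{\|\theta-x\|}.
\]
It equals $\|\nabla F(\theta)\|$ at interior points, and it is a $1$-Lipschitz function of $\nabla F(\theta)$.

\begin{assumption}\label{as:cq}
There are $0<\nu\le\xi\le1$ such that, for all $\theta\in\Theta$ and all unit vectors $w\ge0$,
\[
w^Tg(\theta)\le-\xi+\frac{\xi}{\nu^2}\,\slp(w^Tg,\theta)^2 .
\]
\end{assumption}

In particular, a violated combination of constraints has slope at least $\nu$. For compact $\Theta$, the assumption says exactly that $w^Tg<0$ at every stationary point of $w^Tg$. Indeed, the lower semicontinuous function $\max\{\slp(w^Tg,\theta),-w^Tg(\theta)\}$ then has a positive minimum.

Our safety results use only these two assumptions. For the return we add gradient domination.

\begin{assumption}\label{as:gd}
There are $M>0$ and $\varepsilon_b\ge0$ such that, for all $\theta\in\Theta$ and $\lambda\ge0$,
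\[
\Lag(\theta,\lambda)-\inf_\Theta\Lag(\cdot,\lambda)\le M\slp(\Lag(\cdot,\lambda),\theta)+\varepsilon_b(1+\|\lambda\|).
\]
\end{assumption}

This holds with $\varepsilon_b=0$ for convex problems on a bounded $\Theta$, where $M=\operatorname{diam}\Theta$. It also holds for directly parameterized finite CMDPs with $\min_s\mathcal U(s)>0$, where $M=\sqrt{2|S|}/((1-\gamma)\min_s\mathcal U(s))$ \cite{agarwal}.

Assumption~\ref{as:gd} implies Assumption~\ref{as:cq} if some policy has $g\le-(\varepsilon_b+2\xi)\mathbf 1$ with $0<\xi\le1$. To see this, take $\lambda=tw$, divide by $t$, and let $t\to\infty$. The result is
\begin{equation}\label{eq:slater}
w^Tg(\theta)\le-2\xi+M\slp(w^Tg,\theta).
\end{equation}
Since $Mx\le\xi+M^2x^2/(4\xi)$, inequality \eqref{eq:slater} gives Assumption~\ref{as:cq} with $\nu=\xi\min\{1,2/M\}$.

Following \cite{chen}, we call a run \emph{feasible on average} if
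\begin{equation}\label{eq:feas}
\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}g_i(\theta_k)\le0,\qquad i=1,\dots,m.
\end{equation}
Our quantitative measure is the largest expected total violation over any time window,
\[
\Viol=\max_i\ \sup_{0\le j<K}\ \E\sum_{k=j}^{K-1}g_i(\theta_k).
\]

\section{Adaptive Primal-Dual Algorithm}
\subsection{Motivation}
The PAPD algorithm has gains $\zeta>0$ and $K_P,K_D\ge0$. It starts from $\theta_0\in\Theta$ and $q_0=0$, with $\hat g_{-1}=\hat g_0$, and iterates
\begin{equation}\label{eq:alg}
\begin{aligned}
q_{k+1}&=[q_k+\zeta\hat g_k]_+,\\
\lambda_k&=[q_{k+1}+K_P\hat g_k+K_D(\hat g_k-\hat g_{k-1})]_+,\\
\theta_{k+1}&=\Pi_\Theta\big(\theta_k-\eta(\lambda_k)(\hat\nabla f_k+\hat\nabla g_k\lambda_k)\big).
\end{aligned}
\end{equation}
Here $\Pi_\Theta$ is the Euclidean projection and $q_k$ is the integral part of the LM. APD is the case $K_P=K_D=0$. The \emph{hyper-parameters} are $H_1,H_2,\zeta,K_P,K_D$.

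The following heuristic explains the results. When the LM has large size $\rho$, the policy takes steps of size $\rho^{1-p}$ on a normalized Lagrangian, and this objective changes by about $1/\rho$ per iteration. While the weighted constraint is violated, a step gains about $\nu^2\rho^{1-p}$. It loses about $\rho^{2-2p}$ to noise and $1/\rho$ to the change of objective. The gain eventually exceeds both losses, whatever the constants, exactly when $1<p<2$. The two losses balance at $p=3/2$.

\subsection{Adaptive Learning Rate}
We first state the classification of safe exponents.

\begin{theorem}\label{th:class}
Fix $m\ge1$, $p\ge0$ and any hyper-parameters. Consider problems with at most $m$ constraints that satisfy Assumptions~\ref{as:smooth} and~\ref{as:cq}.
\begin{enumerate}
\item[(a)] If $1<p<2$, or if $p=2$ and $m=1$, then on every such problem $\Viol<\infty$ and \eqref{eq:feas} holds almost surely.
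\item[(b)] In every other case, there is such a problem on which \eqref{eq:feas} fails almost surely.
\end{enumerate}
\end{theorem}

Part (a) is proved in this section and part (b) in Section~\ref{sec:counter}.

For the rest of this section, $1\le p\le2$. Put $\Gamma=\zeta+K_P+2K_D$, so that
\begin{equation}\label{eq:incr}
\|q_{k+1}-q_k\|\le B\zeta,\qquad\|\lambda_k-q_k\|\le B\Gamma .
\end{equation}
The positive constants $C,c,C_0,c_1$ depend only on $B,G,L,m,p,H_2$ and an upper bound on $\Gamma$. The first two may change from line to line. Define
\[
\rho_k=1+\|q_k\|,\qquad a(\rho)=H_1\rho^{1-p},\qquad
\tau(\rho)=\begin{cases}\zeta/\rho^2,&m=1,\\ \zeta/\rho,&m\ge2,\end{cases}
\]
and write $a_k=a(\rho_k)$ and $\tau_k=\tau(\rho_k)$. Both $a$ and $\tau/a$ are non-increasing. The normalized Lagrangian and its Moreau envelope are
\[
\phi_q=\frac{f+q^Tg}{1+\|q\|},\qquad \Phi(q,\theta)=\min_{z\in\Theta}\big\{\phi_q(z)+L\|z-\theta\|^2\big\}.
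\]
Since $\nabla\phi_q$ is $L$-Lipschitz, the minimizer is unique. Also $|\Phi|\le B$. Let $z_k$ be the minimizer for $\Phi_k=\Phi(q_k,\theta_k)$, and put $D_k=2L\|z_k-\theta_k\|$.

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{as:smooth}, we have $\slp(\phi_{q_k},z_k)\le D_k$ and
\begin{align}
\E_k[\Phi_{k+1}-\Phi_k]&\le-c_1a_kD_k^2+C\big(a_k\Gamma^2\rho_k^{-2}+a_k^2+\tau_k\big),\label{eq:descent}\\
\E_k[(\Phi_{k+1}-\Phi_k)^2]&\le C(a_k^2+\tau_k^2).\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
We drop the index $k$ and mark the index $k+1$ by a prime. The optimality condition for $z$ is
\[
\langle\nabla\phi_q(z)+2L(z-\theta),x-z\rangle\ge0\qquad\text{for all }x\in\Theta.
\]
It gives $\slp(\phi_q,z)\le D$. Taking $x=\theta$ gives $D\le G$ and, by smoothness,
\begin{equation}\label{eq:angle}
\langle\nabla\phi_q(\theta),\theta-z\rangle\ge L\|\theta-z\|^2=D^2/(4L).
\end{equation}
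The bound $D\le G$ shows that $\Phi(q,x)\le\Phi(q,\theta)+G\|x-\theta\|+L\|x-\theta\|^2$ for all $x,\theta\in\Theta$. Subdividing segments, we see that $\Phi(q,\cdot)$ is $G$-Lipschitz on $\Theta$.

Consider the primal step. Put
\[
v=\eta(\lambda)(\hat\nabla f+\hat\nabla g\,\lambda),\qquad \bar v=\eta(q)(\hat\nabla f+\hat\nabla g\,q).
\]
By \eqref{eq:incr}, every $x$ on the segment from $q$ to $\lambda$ satisfies $c\rho\le H_2+\|x\|_1\le C\rho$. On this segment the map $x\mapsto\eta(x)(1,x)$ therefore has norm at most $Ca$ and derivative at most $Ca/\rho$. Hence
\[
\E_k\|v\|^2\le Ca^2,\qquad \E_k\|v-\bar v\|\le Ca\Gamma/\rho .
\]
Moreover $\E_k\bar v=\eta(q)\rho\nabla\phi_q(\theta)$, and $\eta(q)\rho\ge4c_1a$ for a suitable $c_1$. The projection is non-expansive, so
\[
\Phi(q,\theta')\le\phi_q(z)+L\|z-\theta+v\|^2=\Phi(q,\theta)+2L\langle z-\theta,v\rangle+L\|v\|^2 .
\]
With \eqref{eq:angle} and Young's inequality, this yields
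\begin{align*}
\E_k\Phi(q,\theta')-\Phi(q,\theta)&\le-2c_1aD^2+CDa\Gamma/\rho+Ca^2\\
&\le-c_1aD^2+Ca\Gamma^2/\rho^2+Ca^2 .
\end{align*}

Consider now the dual step. We have
\[
|\Phi(q',\theta')-\Phi(q,\theta')|\le\sup_\Theta|\phi_{q'}-\phi_q|\le B\Big|\frac1{\rho'}-\frac1\rho\Big|+B\Big\|\frac{q'}{\rho'}-\frac q\rho\Big\|.
\]
The right side is at most $3B^2\zeta/\rho$. If $m=1$, then $q/\rho=1-1/\rho$, and it is at most $2B^2\zeta/(\rho\rho')$. Since $\rho'\ge\rho/(1+B\zeta)$, it is at most $C\tau$ in both cases. This proves \eqref{eq:descent}. It also gives $|\Phi'-\Phi|\le G\|v\|+C\tau$, which proves \eqref{eq:second}.
\end{proof}

The key step is to add to $\Phi$ a multiple of the integral of the effective LR $a$. Let $\kappa=2+G^2/(4L^2)$ and $\delta=c_1\nu^2/(8\kappa)$, and define
\begin{equation}\label{eq:lyap}
V_k=\Phi_k+\Psi(\rho_k),\qquad\Psi(\rho)=\frac{8\delta}{\zeta\xi}\int_1^\rho a(x)\,dx .
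\end{equation}
The first term falls where the slope is large. Elsewhere the weighted constraint is slack, and the second term falls.

\begin{lemma}\label{lem:drift}
Let Assumptions~\ref{as:smooth} and~\ref{as:cq} hold, and let $C_0$ be large enough. Suppose that $\beta\ge1$ and $\Lambda$ satisfy
\begin{equation}\label{eq:cond}
\Lambda\ge C_0/\nu,\qquad e^{C_0\beta}a(\Lambda)\le\nu^2,\qquad C_0\tau(\Lambda)\le\nu^2a(\Lambda).
\end{equation}
Then $\E_k\exp\big(\beta(V_{k+1}-V_k+\delta a_k)\big)\le1$ on the event $\{\rho_k\ge\Lambda\}$.
\end{lemma}

\begin{proof}
We again drop $k$, and put $w=q/\|q\|$. The gradients of $\phi_q$ and $w^Tg$ differ by at most $2G/\rho$. Hence $\slp(w^Tg,z)\le D+2G/\rho$, and Assumption~\ref{as:cq} at $z$ gives
\[
w^Tg(\theta)\le-\xi+\frac\xi{\nu^2}\Big(2D^2+\frac{8G^2}{\rho^2}\Big)+\frac{GD}{2L}.
\]
We may assume $\rho\nu\ge6G$. Since $\nu\le\xi$, we also have $GD/(2L)\le\xi/4+\xi G^2D^2/(4L^2\nu^2)$. Therefore
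\begin{equation}\label{eq:cqk}
w^Tg(\theta)\le-\xi/2+\kappa\xi D^2/\nu^2 .
\end{equation}

Next,
\[
\|q'\|\le\|q+\zeta\hat g\|\le\|q\|+\zeta w^T\hat g+\frac{\zeta^2B^2}{2\|q\|}.
\]
As $\Psi$ is increasing and concave, \eqref{eq:cqk} implies
\[
\E_k[\Psi(\rho')-\Psi(\rho)]\le\frac{8\delta a}{\xi}\Big(w^Tg(\theta)+\frac C\rho\Big)\le-4\delta a+c_1aD^2+\frac{C\delta a}{\nu\rho}.
\]
Adding \eqref{eq:descent} cancels the terms in $D^2$. With $\Delta=V'-V$ we obtain
\[
\E_k\Delta\le-4\delta a+Ca\Big(\frac\delta{\nu\rho}+\frac1{\rho^2}+a+\frac\tau a\Big)\le-2\delta a,
\]
where the last step uses \eqref{eq:cond} with $C_0$ large.

By \eqref{eq:incr} and $\delta/\xi\le C$, we have $|\Psi(\rho')-\Psi(\rho)|\le Ca$. Also $\tau\le a\le1$. Thus $|\Delta|\le C$, and \eqref{eq:second} gives $\E_k\Delta^2\le Ca^2$. The inequality $e^x\le1+x+x^2e^{|x|}$ now yields
\[
\E_ke^{\beta\Delta}\le1-2\beta\delta a+C\beta^2e^{C\beta}a^2\le1-\beta\delta a\le e^{-\beta\delta a}.
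\]
The middle inequality uses the second condition in \eqref{eq:cond}.
\end{proof}

The drift inequality bounds the LM uniformly in time.

\begin{theorem}\label{th:bound}
Let Assumptions~\ref{as:smooth} and~\ref{as:cq} hold and let $1<p<2$. For a large enough $C$, put
\begin{equation}\label{eq:Lambda}
\Lambda=C\max\Big\{\frac1\nu,\ \Big(\frac{H_1}{\nu^2}\Big)^{\frac1{p-1}},\ \Big(\frac{\zeta}{H_1\nu^2}\Big)^{\frac1{2-p}}\Big\}.
\end{equation}
Then, for all $K\ge0$ and $x\ge1$,
\[
\Prob(\rho_K\ge x\Lambda)\le Ce^{-cx^{2-p}},\qquad\text{and}\qquad\Viol\le C\Lambda/\zeta .
\]
If instead $p=2$ and $m=1$, then $\Viol\le\exp(O(\nu^{-2}))$ for fixed hyper-parameters.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:bound} and Theorem~\ref{th:class}(a)]
Put $b=B\zeta$. We choose $\beta$ and $\Lambda$ to satisfy \eqref{eq:cond} and
\begin{equation}\label{eq:cond2}
\beta\delta\Lambda a(\Lambda)\ge5b .
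\end{equation}
For $1<p<2$, take $\beta=1$ and \eqref{eq:Lambda}. For $p=2$ and $m=1$, take
\[
\beta=\max\Big\{1,\frac{5b}{\delta H_1}\Big\},\qquad
\Lambda=\max\Big\{\frac{C_0}\nu,\ \frac{H_1e^{C_0\beta}}{\nu^2},\ \frac{C_0\zeta}{H_1\nu^2}\Big\}.
\]
We may assume $\Lambda\ge\max\{1,b\}$. Then $N=\lfloor\Lambda/b\rfloor$ satisfies $\Lambda/2\le bN\le\Lambda$.

Fix $K$ and suppose that $\rho_K\ge2\Lambda$. Inspect the times $K-N,K-2N,\dots$ until $\rho$ is below $2\Lambda$. This search ends at a non-negative time, because $\rho_k\le1+bk$, so that $\rho_k\ge2\Lambda$ forces $k\ge N$. Let $A_i$ be the event that it ends at $j=K-iN$.

On $A_i$, every $k\in[j,K]$ is within $N$ steps of a time at which $\rho\ge2\Lambda$. Thus
\[
\Lambda\le\rho_k\le2\Lambda+b(k-j)\qquad(j\le k\le K).
\]
In particular $\rho_K\le(2+i)\Lambda$. Also $V_K-V_j\ge-2B$, since $\rho_K>\rho_j$. By \eqref{eq:cond2},
\[
\beta\delta\sum_{k=j}^{K-1}a_k\ge\frac{\beta\delta}b\int_{2\Lambda}^{2\Lambda+biN}a(x)\,dx\ge5\int_2^{2+i/2}x^{1-p}\,dx .
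\]
By Lemma~\ref{lem:drift}, the random variable
\[
\exp\Big(\beta\sum_{k=j}^{K-1}\mathbf 1\{\rho_k\ge\Lambda\}(V_{k+1}-V_k+\delta a_k)\Big)
\]
has mean at most one. Markov's inequality gives
\[
\Prob(A_i)\le e^{2\beta B}\exp\Big(-5\int_2^{2+i/2}x^{1-p}\,dx\Big)\le e^{2\beta B}(1+i/4)^{-5}.
\]
For $p<2$, summing the first bound over $i\ge x-2$ proves the tail estimate. In both cases, the second bound gives
\begin{equation}\label{eq:moment}
\sup_K\E\rho_K^3\le Ce^{2\beta B}\Lambda^3 .
\end{equation}

Finally, $\zeta\sum_{k=j}^{K-1}\hat g_k\le q_K-q_j\le q_K$ coordinatewise for all $j<K$. Taking expectations proves the bounds on $\Viol$. By \eqref{eq:moment} and the Borel--Cantelli lemma, $q_K/K\to0$ almost surely. The averages of the bounded martingale differences $\hat g_k-g(\theta_k)$ also tend to zero almost surely. This proves \eqref{eq:feas}.
\end{proof}

Conditions \eqref{eq:cond} and \eqref{eq:cond2} can also be met for InvLin when $H_1\le c\nu^2$, and for InvQua when $\zeta\le c\nu^2H_1$. Both endpoints are thus safe after tuning to the unknown $\nu$.

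We next show that Theorem~\ref{th:bound} is sharp and identify the best exponent. Fix $m$, and fix $B,G,L$ above a suitable absolute constant. Let $\mathcal P(\nu)$ be the class of problems with at most $m$ constraints that satisfy Assumptions~\ref{as:smooth} and~\ref{as:cq} with these constants and some $\xi$. The set $\Theta$, its dimension, the initial point and the estimator are part of the problem.

\begin{theorem}\label{th:minimax}
The following hold as $\nu\to0$.
\begin{enumerate}
\item[(a)] For $1<p<2$ and any fixed hyper-parameters, PAPD has
\[
\sup_{\mathcal P(\nu)}\Viol\asymp\nu^{-2/\min\{p-1,\,2-p\}}.
\]
For $p=2$ and $m=1$, it has $\log\sup_{\mathcal P(\nu)}\Viol\asymp\nu^{-2}$.
\item[(b)] Consider any randomized algorithm that knows $\Theta$ and all the constants, and observes only the estimates at its iterates. It has $\sup_{\mathcal P(\nu)}\Viol=\Omega(\nu^{-4})$.
\end{enumerate}
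Consequently PAPD has the minimax order if and only if $p=3/2$.
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{th:bound}. The lower bounds are proved in Section~\ref{sec:lower}.
\end{proof}

Safety is compatible with a near-optimal return. Unlike safety, accuracy does require small hyper-parameters.

\begin{theorem}\label{th:return}
Let Assumptions~\ref{as:smooth}--\ref{as:gd} hold, with $1<p<2$ and $\zeta\le H_1\le1$. For every feasible $\theta^*$ and every $K\ge1$,
\[
\frac1K\sum_{k=0}^{K-1}\E J_R(\pi_{\theta_k})\ge J_R(\pi_{\theta^*})-C'\Big(\sqrt{\frac1{H_1K}+H_1+\frac\zeta{H_1}}+K_P+K_D+\varepsilon_b\Big).
\]
Here $C'$ depends only on $M$, $\nu$ and the quantities on which $C$ depends.
\end{theorem}

\begin{proof}
See Section~\ref{sec:return}.
\end{proof}

\section{Counterexamples}\label{sec:counter}
This section proves Theorem~\ref{th:class}(b). Implied constants may now depend on all the hyper-parameters.

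\subsection{Environment}
We specify each problem by $\Theta$, $f$ and $g$. Any such triple is a one-state CMDP with action set $\Theta$: the policy plays $\theta$, the reward is $-(1-\gamma)f$, the cost is $(1-\gamma)g$, and $\mathbf d=0$. If $\Theta$ is an interval and $f,g$ are affine, it is also a two-armed bandit whose arm probabilities are affine in $\theta$. Estimates are exact unless stated otherwise.

\subsection{Results}
\subsubsection{Exponents $p\le1$.}
The number $s=\min\{1,\inf_{\lambda\ge0}(1+\lambda)\eta(\lambda)\}$ is positive. Take $\Theta=[0,1]$, $f=-\theta$ and $g=\theta-s/4$. Let $\hat\nabla g_k$ be $-1$ or $3$ with equal probability, independently over $k$. Assumption~\ref{as:cq} holds by \eqref{eq:slater}. Whenever $\hat\nabla g_k=-1$, we have $\theta_{k+1}\ge s$. The lower limit of the average of $g(\theta_k)$ is therefore at least $s/4$, almost surely.

\subsubsection{Exponents $p>2$.}
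We analyze the following ramp for all $p>1$, since it is used again later. Take $\Theta=[0,2/\epsilon]$, $f=0$, $g=1-\epsilon\theta$ and $\theta_0=0$. Assumption~\ref{as:cq} holds with $\xi=1$ and $\nu=\epsilon/2$.

Each step lowers $g$ by at most $\epsilon^2\lambda_k\eta(\lambda_k)=O(\epsilon^2)$. For small $\epsilon$, it follows from \eqref{eq:alg} that $\lambda_k\asymp k+1$ as long as $g\ge1/2$. By induction,
\begin{equation}\label{eq:ramp}
g(\theta_K)\ge\tfrac12\qquad\text{whenever}\qquad\epsilon^2\sum_{k=1}^Kk^{1-p}\le c .
\end{equation}
If $p>2$ and $\epsilon$ is small, this holds for every $K$.

\subsubsection{The exponent $p=2$.}
Let $\theta$ be a scalar. Rescaling $\theta$ multiplies the effective value of $H_1$ by an arbitrary positive factor, so we may assume $H_1=2\zeta$. For large multipliers, \eqref{eq:alg} follows the fluid system
\begin{equation}\label{eq:fluid}
\dot\theta=-\frac{2\,\ell^Tg'(\theta)}{\|\ell\|_1^2},\qquad\ell=\mathcal R\Big(\ell(0)+\int_0^\cdot g(\theta)\,dt\Big).
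\end{equation}
Here $\mathcal R(x)(t)=x(t)+\max_{u\le t}[-x(u)]_+$ is the coordinatewise reflection at zero. If $(\theta(t),\ell(t))$ is a solution, then so is $(\theta(t/Q),Q\ell(t/Q))$ for every $Q>0$. One expanding oscillation can therefore repeat at every scale.

\begin{lemma}\label{lem:cycle}
Let $g:\Real\to\Real^m$ be smooth with bounded derivative. Assume the following.
\begin{enumerate}
\item[(i)] For $\theta<0$, we have $g_i<0$ for all $i\ne2$. For small $\theta>0$, we have $g_i<0$ for all $i\ne1$. Also $\sup_{\theta\le0}g_2'<0<g_1'(0)$.
\item[(ii)] The solution of \eqref{eq:fluid} from $(0,e_1)$ avoids $\ell=0$ and visits a point $(0,Qe_2)$. At a later time $T$ it reaches $(0,\varrho e_1)$ with $\varrho>1$. On some interval $[T-t_0,T]$ with $t_0>0$, we have $\ell_i=0$ for all $i\ne1$.
\item[(iii)] Along this solution, $\int_0^Tg_{i_*}(\theta)\,dt>0$ for some $i_*$.
\end{enumerate}
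Take $f=\mu\theta^2/2$ with $\mu\ge0$, the constraints $g-\sigma\mathbf 1$, the set $\Theta=[-Y,Y]$, and $\theta_0=-Y$. If $\sigma>0$ is small and $Y$ is large, then \eqref{eq:feas} fails.
\end{lemma}

\begin{proof}
See Section~\ref{sec:cycle}.
\end{proof}

We apply the lemma twice.

\paragraph{Three affine constraints.}
Put $\bar\theta=\sqrt3/2$ and
\[
g(\theta)=\big(\theta,\ -\theta,\ \epsilon(\theta-\bar\theta)\big).
\]
After subtracting $\sigma$, the point $0$ is strictly feasible, so Assumption~\ref{as:cq} holds by \eqref{eq:slater}. The third multiplier changes the LR at order $\epsilon$, but it changes the Lagrangian gradient only at order $\epsilon^2$. We show that this feeds energy into the oscillation of the first two.

Condition (i) is clear. Write $v=\ell_2-\ell_1$ and $\ell_3=\epsilon h$, where $h=\mathcal R(\int(\theta-\bar\theta)dt)$. Until the reflection acts on $\ell_1$ or $\ell_2$, we have $\ell_1+\ell_2=1$ and
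\[
\dot v=-2\theta,\qquad\dot\theta=\frac{2(v-\epsilon^2h)}{(1+\epsilon h)^2}.
\]
From $(0,e_1)$, the solution is $\theta=-\sin2t$, $v=-\cos2t$, $h=0$, until it reaches $(0,e_2)$. Restart the clock there.

For $\epsilon=0$, the continuation is $\theta=\sin2t$, $v=\cos2t$. Within $[0,\pi/2]$, the function $h$ is then positive exactly on an interval $(\pi/6,t_2)$. We have $\pi/3<t_2<\pi/2$, because
\[
\int_{\pi/6}^{\pi/2}(\sin2t-\bar\theta)\,dt=\frac34-\frac{\sqrt3\pi}6<0 .
\]
Fix $t_3\in(t_2,\pi/2)$. For small $\epsilon$, the solution on $[0,t_3]$ is within $O(\epsilon)$ of this one, the reflection does not act on $\ell_1$ or $\ell_2$, and $h(t_3)=0$.

The energy $E=\theta^2+v^2$ satisfies $\dot E=-8\epsilon\theta vh+O(\epsilon^2)$. On the unperturbed solution, $4\theta v=\frac d{dt}(\theta^2-\bar\theta^2)$. Integration by parts gives
\[
E(t_3)=1+2\epsilon\int_{\pi/6}^{t_2}(\sin2t+\bar\theta)(\sin2t-\bar\theta)^2\,dt+O(\epsilon^2)>1 .
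\]
After $t_3$, the function $h$ stays zero and $(\theta,v)$ moves on a circle of radius greater than one. Hence $v$ reaches $-1$ while $\theta=\sqrt{E(t_3)-1}>0$. From then on $\ell_2=0$ and $\theta^2+4\log\ell_1$ is conserved, until $\theta=0$. At that time $\ell_1=\varrho=e^{(E(t_3)-1)/4}>1$. This proves (ii). The reflection never acts on $\ell_1$, so the integral of $g_1$ over the whole cycle is $\varrho-1$. This proves (iii).

\begin{corollary}\label{cor:false}
For every $\zeta>0$, APD with exact gradients and the InvQua rate
\[
\eta=\frac{\mu}{2(L_R+\lambda^TL_C)^2}
\]
of \cite{chen} violates \eqref{eq:feas} on a strictly feasible problem with a $\mu$-strongly convex Lagrangian. Here $L_R$ and $L_C$ are the exact Lipschitz constants of the gradients of the return and the costs.
\end{corollary}

\begin{proof}
Use the example above with $\mu=4\zeta$ and $K_P=K_D=0$. The proof of Lemma~\ref{lem:cycle} shows that the projection never acts. Enlarge $\Theta$ to $[-Y-1,Y+1]$ and add $\frac12[|\theta|-Y]_+^2$ to every cost. The run is unchanged, and now $L_R=\mu$ and $L_C=\mathbf 1$. The stated rate is \eqref{eq:law} with $H_1=2\zeta$ and $H_2=\mu$.
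\end{proof}

This contradicts Theorem~4 of \cite{chen}. The boundedness and strong convexity hypotheses of that paper hold here on an interval that contains all the iterates in its interior. The gap is in its Lemma~3, which bounds the LM using an upper bound on the dual function where a lower bound is needed.

\paragraph{Two non-convex constraints.}
It remains to treat $m=2$. Choose a smooth even function $\chi$ that is a negative constant near $0$. We require $\chi(y)/y$ to be non-decreasing on $y>0$, equal to $-1$ near $y=1$, and equal to $5/4$ for $y\ge3/2$. Let $\omega>0$ be smooth, even, and constant for $|y|\ge3$. Define $y(\theta)$ by $y(0)=0$ and $y'=\sqrt{\omega(y)}$, and put
\[
g_1=y+\epsilon\chi(y),\qquad g_2=-y+\epsilon\chi(y).
\]
Since $\chi\le y\chi'$, we have $w^Tg\le y\,\frac{d}{dy}(w^Tg)$ for all $w\ge0$. On $[-Y,Y]$ the right side is at most a constant times $\slp(w^Tg,\theta)$. Thus $g-\sigma\mathbf 1$ satisfies \eqref{eq:slater}, and hence Assumption~\ref{as:cq}. Condition (i) holds for small $\epsilon$.

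Put $s=\ell_1+\ell_2$, $v=(\ell_2-\ell_1)/s$ and $E=v^2+P(y)$, where $P(y)=\int_0^y2u\,du/\omega(u)$. While the reflection does not act,
\[
\dot s=2\epsilon\chi,\qquad s\dot v=-2y-2\epsilon v\chi,\qquad s\dot y=2\omega(v-\epsilon\chi'),\qquad s\dot E=-4\epsilon(v^2\chi+y\chi').
\]
For $\epsilon=0$, the half-cycle from $(0,e_2)$ to $(0,e_1)$ follows the curve $v^2+P(y)=1$, with $dt=-dv/(2y)$.

Choose $\omega$ with $P(2)=1$. Let it vary so that the measure $dP$ on $[0,2]$ tends to point masses $3/4$ at $y=1$ and $1/4$ at $y=2$, while $\omega\to\infty$ uniformly on $[0,1/2]$. Along the half-cycle, $y\to1$ for $1/2<|v|<1$ and $y\to2$ for $|v|<1/2$. The time spent in $y\le1/2$ tends to zero. Hence
\begin{align*}
\int\chi\,dt&\to\frac54\cdot\frac12-\frac12=\frac18,\\
\int(v^2\chi+y\chi')\,dt&\to\frac54\int_0^{1/2}(1+v^2)\,dv-\int_{1/2}^1(1+v^2)\,dv=-\frac{11}{96}.
\end{align*}
Fix an $\omega$ for which the first integral is positive and the second is negative.

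Now let $\epsilon>0$ be small. At the start of the half-cycle, the reflection acts on $\ell_1$ for a time $O(\epsilon)$ and changes it by $O(\epsilon^2)$. Therefore $E>1$ at a fixed time shortly before the end of the half-cycle. After that time $\chi$ is a negative constant, so $E$ does not decrease before $v$ reaches $-1$. Thus $\ell_2$ hits zero while $y>0$, and it stays zero until $y=0$. The final value of $\ell_1$ is at least
\[
1+\int(g_1+g_2)\,dt=1+2\epsilon\int\chi\,dt>1 .
\]
The other half-cycle is the mirror image of this one, up to scaling. This proves (ii) and (iii), and completes the proof of Theorem~\ref{th:class}. \qed

\section{Concluding Remarks}
An LR that depends only on the current LM can make primal-dual policy gradient feasible on average for every choice of hyper-parameters. With several constraints, the exponent must lie strictly between those of InvLin and InvQua. Their geometric mean, $\eta=H_1/(H_2+\|\lambda\|_1)^{3/2}$, is the only power law whose violation has the minimax order.

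The scope of these results has limits. Violation is signed, as in \cite{chen}, so slack iterations offset unsafe ones within a window. We make no claim about the last iterate. The analysis covers unbiased estimates and Euclidean steps, and does not extend as it stands to biased critics or Adam. Optimality refers to the dependence on $\nu$ over the class $\mathcal P(\nu)$, and subclasses such as tabular CMDPs may admit smaller violation.

\section{Supplementary Material}
\subsection{Proof of Theorem~\ref{th:minimax}}\label{sec:lower}
Each problem below has $f=0$ and one constraint with $g\le3$. Its slope is at least $\epsilon$ wherever $g>-1$. Assumption~\ref{as:cq} then holds with $\xi=1$ and any $\nu\le\epsilon/2$. The constants $B,G,L$ are absolute.

\paragraph{Steps that shrink too fast.}
By \eqref{eq:ramp}, the ramp has $\Viol=\Omega(\epsilon^{-2/(2-p)})$ for $1<p<2$. It has $\Viol\ge\exp(\Omega(\epsilon^{-2}))$ for $p=2$, and $\Viol=\infty$ for $p>2$ and small $\epsilon$.

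\paragraph{Steps that shrink too slowly.}
Let $\epsilon\le1/12$ and
\[
\Theta=\{(x,t)\in\Real^3\times[0,1]:\|x\|\le\epsilon\},\qquad g=1-2\epsilon x_3-3[x_3+t-\epsilon/4]_+^2 .
\]
We check the slope in three cases.
\begin{itemize}
\item If $t=1$, then $g\le1+2\epsilon^2-3(1-5\epsilon/4)^2<-1$.
\item If $t<1$ and $x_3\ge\epsilon/2$, then $\partial_tg\le-\epsilon$.
\item If $x_3<\epsilon/2$, move $x$ towards $\epsilon e_3$. Since $\|x-\epsilon e_3\|^2\le2\epsilon(\epsilon-x_3)$, the slope is at least $2\epsilon\sqrt{(\epsilon-x_3)/(2\epsilon)}\ge\epsilon$.
\end{itemize}
The gradient estimate adds $\pm u(x)$ to the $x$-component, with a fair random sign. Here $u(x)$ is a unit vector orthogonal to both $x$ and $e_3$.

Call a point \emph{trapped} if $\|x\|=\epsilon$, $0\le x_3\le\epsilon/4$ and $t=0$. Start at such a point. From a trapped point, the step with $\alpha=\lambda_k\eta(\lambda_k)$ leaves $t=0$ and projects the vector $x+2\alpha\epsilon e_3\mp\alpha u(x)$ onto the ball. This vector has squared norm at least $\epsilon^2+\alpha^2$. The new point $x'$ is therefore on the sphere, and
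\[
0\le x_3'\le\frac\epsilon4\cdot\frac{1+8\alpha}{\sqrt{1+\alpha^2/\epsilon^2}}.
\]
If $\alpha\ge32\epsilon^2$, then $16\alpha+64\alpha^2\le\alpha^2/\epsilon^2$, so the new point is trapped as well.

At trapped points $1-\epsilon^2/2\le g\le1$. For small $\epsilon$, this gives $\lambda_k\asymp k+1$ and $\alpha\asymp(k+1)^{1-p}$. The run is therefore trapped for $\Omega(\epsilon^{-2/(p-1)})$ steps if $p>1$, and forever if $p\le1$. Together with the ramp, this proves (a). It also shows that no exponent other than $3/2$ attains the order $\nu^{-4}$.

\paragraph{Arbitrary algorithms.}
Put $T=\lfloor1/(4\nu^2)\rfloor$, which we may assume is at least $16$. Let $\epsilon=T^{-1/2}$, $K=\lfloor T^2/16\rfloor$ and $N=48TK$. Let $\Theta$ be the product of $T$ copies of the simplex $\{x\in\Real_+^N:\|x\|_1\le\epsilon\}$. Draw hidden indices $j_1,\dots,j_T$ independently and uniformly from $\{1,\dots,N\}$. Put $u_0=1$ and $u_i=\theta_{i,j_i}/\epsilon\in[0,1]$.

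Fix a smooth non-decreasing function $\psi$ that equals $0$ on $[0,1/4]$ and $1$ on $[1/2,1]$. Define
\[
g=1-\frac4T\sum_{i=1}^Th_i,\qquad h_i=\psi(u_{i-1})u_i,\qquad h_{T+1}=0 .
\]
Then $-3\le g\le1$. The gradient has at most $T$ non-zero entries, each of size $O(T^{-1/2})$. In the hidden coordinates, the Hessian is tridiagonal with entries $O(1)$.

If $g>-1$, there is a first $i$ with $u_i<1/2$, and it satisfies $\partial g/\partial u_i\le-4/T$. Moving block $i$ to $\epsilon e_{j_i}$ raises $u_i$ by at least $1/2$ over a distance of at most $\sqrt2\epsilon$. The slope is thus at least $\sqrt2\epsilon$.

At a query point, let $l=\max\{i\ge0:u_i>1/4\}$. For $i>l+1$, both $h_i$ and $\nabla h_i$ vanish there. Let the variables $Z_k$ be independent and Bernoulli with mean $1/T$. The estimator returns the value and gradient of
\[
1-\frac4T\sum_{i=1}^lh_i-4Z_kh_{l+1},
\]
with $l$ held fixed. Both are unbiased, and the value is bounded by $7$ in absolute value. The gradient has second moment $O(1)$, since $\|\nabla h_{l+1}\|^2=O(T)$. So the problem lies in $\mathcal P(\nu)$ for every choice of the indices.

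Put $n_k=\min\{T,\sum_{t<k}Z_t\}$. Consider a modified run in which the maximum defining $l$ at time $k$ is restricted to $i\le n_k$. Condition on the $Z_t$ and on the random seed of the algorithm. By induction, the $k$th query of the modified run depends only on $j_1,\dots,j_{n_k}$. Each block of a query has at most three entries above $\epsilon/4$. Hence, with probability at least $1-3TK/N=15/16$, we have $u_i\le1/4$ for all $k<K$ and $i>n_k$.

On this event the modified and true runs coincide, and $g(\theta_k)\ge1-4(n_k+1)/T$. Since $\E n_k\le k/T\le T/16$ and $g\ge-3$ everywhere,
\[
\E g(\theta_k)\ge1-\frac14-\frac4T-\frac4{16}\ge\frac14\qquad(k<K).
\]
Some choice of the indices therefore has $\Viol\ge K/4=\Omega(\nu^{-4})$. This proves (b). \qed

\subsection{Proof of Theorem~\ref{th:return}}\label{sec:return}
Apply Assumption~\ref{as:gd} at $(z_k,q_k)$. We have $\slp(\phi_{q_k},z_k)\le D_k$ and $\Lag(\theta^*,q_k)\le f(\theta^*)$, and $\phi_{q_k}$ is $G$-Lipschitz. Therefore
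\begin{equation}\label{eq:gap}
f(\theta_k)-f(\theta^*)\le\rho_k\Big(\Big(M+\frac G{2L}\Big)D_k+\varepsilon_b\Big)-q_k^Tg(\theta_k).
\end{equation}
Summing $\|q_{k+1}\|^2\le\|q_k\|^2+2\zeta q_k^T\hat g_k+\zeta^2B^2$ gives
\[
-\frac1K\sum_{k<K}\E\,q_k^Tg(\theta_k)\le\frac{\zeta B^2}2 .
\]
Since $H_1/\rho_k\le a_k\le H_1$ and $\tau_k\le\zeta$, summing \eqref{eq:descent} gives
\[
\frac1K\sum_{k<K}\E\frac{D_k^2}{\rho_k}\le C\Big(\frac1{H_1K}+\Gamma^2+H_1+\frac\zeta{H_1}\Big).
\]
Because $\zeta\le H_1\le1$, formulas \eqref{eq:Lambda} and \eqref{eq:moment} give $\sup_k\E\rho_k^3\le C'$. By the Cauchy--Schwarz inequality,
\[
\frac1K\sum_{k<K}\E\rho_kD_k\le\Big(\sup_k\E\rho_k^3\Big)^{1/2}\Big(\frac1K\sum_{k<K}\E\frac{D_k^2}{\rho_k}\Big)^{1/2}.
\]
Insert these bounds in the average of \eqref{eq:gap}, and use $\zeta\le\sqrt{\zeta/H_1}$. \qed

\subsection{Proof of Lemma~\ref{lem:cycle}}\label{sec:cycle}
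All implied constants in this proof are independent of $Y$ and of $\sigma\le1$.

\paragraph{Tracking.}
Suppose that $\|q_k\|_1=Q$ at some time $k$, and that $\theta_{k-1},\theta_k$ lie in a fixed bounded set. Give each later step the duration $\zeta/Q$, and consider the pair $(\theta,q/Q)$. The recursion for $q$ is exactly the map $\mathcal R$ applied to partial sums, and $\mathcal R$ is $2$-Lipschitz in the supremum norm.

While $\theta$ is bounded, $\lambda=q+O(1)$. If also $\|q\|_1/Q$ is bounded away from zero, the step of $\theta$ equals the Euler step of \eqref{eq:fluid} up to $O(Q^{-2})$. Take any fixed solution of \eqref{eq:fluid} that avoids $\ell=0$ on a compact time interval. By Gronwall's inequality, a run that starts within a small distance $\iota$ of it stays within $O(\iota+\sigma+1/Q)$ of it on that interval. For large $Y$, the projection does not act during this time.

\paragraph{Repetition.}
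Call $k$ a \emph{return of size $Q$} if $q_k=Qe_1$ and $1\ge\theta_{k-1}>0\ge\theta_k$. At a return reached while tracking, the last step is $O(1/Q)$, so $\theta_k=O(1/Q)$. The run then tracks the solution in (ii). Below, $o(1)$ refers to $\sigma\to0$ and $Q\to\infty$.

Since $g_1'(0)>0$, this solution crosses $\theta=0$ downwards at time $T$ with non-zero speed. Shrink $t_0$ so that, on $[T-t_0,T)$, its value $\theta$ is positive and small in the sense of (i). At time $T-t_0$, the run has $q_i/Q=o(1)$ for all $i\ne1$. During $[T-t_0,T-t_0/2]$, the corresponding $g_i$ are bounded above by a negative constant. These coordinates therefore hit zero exactly. They stay there until $\theta$ first becomes non-positive, which happens at time $T+o(1)$.

That time is a new return, of size $(\varrho+o(1))Q$. Errors do not accumulate from one cycle to the next, because the other coordinates of $q$ have been reset to zero. Between the two returns, the average of $g_{i_*}-\sigma$ is
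\[
\frac1T\int_0^Tg_{i_*}(\theta)\,dt+o(1).
\]
So, for small $\sigma$, one sufficiently large return is followed by infinitely many larger ones. The averages between them are bounded below by a positive constant, and \eqref{eq:feas} fails.

\paragraph{The first return.}
By (i), we can fix $\theta_*<0$ with $g_2\ge2$ on $(-\infty,\theta_*]$. Start at $\theta_0=-Y$. As long as $\theta_k\le\theta_*$, the vector $q_{k+1}$ is a multiple of $e_2$ of size $\Omega(Y)$. By induction, $\|\lambda_k\|_1=\Omega(Y)$ and the steps of $\theta$ are $O(1/Y)$. If $K_P=K_D=0$, these steps are positive, so the projection does not act.

If $\theta_k\le\theta_*$ for all $k$, the second constraint is always violated by at least $1$, and we are done. Otherwise, at the first $k$ with $\theta_k>\theta_*$, we have $\theta_k=\theta_*+O(1/Y)$ and $q_k=Qe_2$ with $Q=\Omega(Y)$.

The fluid solution from $(\theta_*,e_2)$ has $\ell_i=0$ for $i\ne2$ while $\theta<0$, and
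\[
\dot\theta=\frac{2|g_2'|}{\ell_2},\qquad\frac{d\log\ell_2}{d\theta}=\frac{g_2}{2|g_2'|}.
\]
It therefore reaches $\theta=0$ in finite time with $\ell_2>0$. By (ii), it then joins a rescaled copy of the cycle. The two preceding steps produce a return of size $\Omega(Y)$, which is sufficiently large when $Y$ is. \qed

\end{document}
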